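# Minimax Lower Bounds from Binary Tests Among $m$ Points, Tight up to a Factor $1+O(1/m)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merhav bounded the minimax risk under a convex symmetric loss by the error probability of a test between two parameter values. Under the same assumptions, we give a bound in terms of the binary error probabilities among $m$ test points, which dominates his already for $m=2$. Our main result quantifies its tightness. For every family with a monotone likelihood ratio on an interval, and every sample size, the minimax mean square error exceeds the bound by a factor of at most $1+C/m$, where $C$ is an absolute constant. No smoothness is assumed. For general convex symmetric losses with growth exponent $t$, the factor is at most $1+C_t/\sqrt m$. No method based on $m$ test points can improve the order $1/m$. For the Gaussian location model, the exact order of the gap is $(\ln m)/m^2$.

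## 1. Introduction

Lower bounds in parameter estimation come mainly from two sources. Covariance inequalities, such as those of Cramér–Rao and van Trees, give sharp asymptotic constants in smooth models. Reductions to hypothesis testing need no smoothness, but with few hypotheses they usually lose a constant factor. This paper asks how many hypotheses are needed to remove that loss.

Let $R_n(\Theta)$ be the minimax risk for a scalar parameter $\theta\in\Theta$ under a convex symmetric loss $\rho$. Let $P_e(\alpha,\theta,\theta')$ be the least error probability in testing $\theta$ against $\theta'$ with priors $\alpha$ and $1-\alpha$. Merhav [1, Theorem 1] proved that
$$R_n(\Theta)\ge L_{\rm M}:=\sup_{\theta,\theta',\alpha}2\rho\Big(\frac{\theta'-\theta}{2}\Big)P_e(\alpha,\theta,\theta').\tag{1}$$
For the mean square error (MSE), (1) captures 33% of the local asymptotic minimax risk of a Gaussian mean, and 24% of that of the endpoint of a uniform density. The three-point bounds of [1] raise these figures to 45% and 46%.

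We replace (1) by bounds $L_m$, built from the same function $P_e$ at $m$ test points, with the following properties.

(i) For every parametric family, $L_{\rm M}\le L_2\le L_3\le\dots\le R_n(\Theta)$.

(ii) If $\Theta$ is an interval and the family has a monotone likelihood ratio (MLR), then for the MSE,
$$L_m\le R_n(\Theta)\le(1+C/m)L_m .$$
Thus $O(1/\epsilon)$ test points give relative accuracy $\epsilon$, whatever the MLR family, the interval and the sample size. This is the main result, and it has a version for general losses.

(iii) The order $1/m$ is optimal among all $m$-point methods.

(iv) The bounds have a local version, which needs only the limits of the binary error probabilities.

We now relate these results to earlier work. The two-point method goes back to Ziv and Zakai [2] and Le Cam [3]. Bellini and Tartara [4] and Chazan, Zakai and Ziv [5] integrated over a continuum of binary tests, and our bound borrows this idea. Their bounds were extended in [6], [7], [8], and recently to list estimation in [9]. On the side of covariance inequalities, Takatsu and Kuchibhotla [10] and Young [11] broadened and sharpened the van Trees inequality. The limiting constants in our Gaussian and uniform examples are classical [12], [13]. For convex models, Donoho and Liu [14] showed that testing bounds are tight up to a constant factor. To our knowledge, none of these works gives a ratio that tends to one uniformly over models and sample sizes.

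That binary subproblems govern monotone decision problems in MLR families is known from Karlin and Rubin [15], Lehmann [16] and Jewitt [17]. Theorem 1(b) below is a form of this principle, but it says nothing about how many points are needed. Casella and Strawderman [18] determined when two or three points suffice for a bounded Gaussian mean. Ma, Wu and Yang [19] studied approximation by finite Gaussian mixtures, and their rates are consistent with our Gaussian result. Our proofs use the $\cos^2$ density familiar from Bickel [20], an envelope resembling that of Shtarkov [21], and the tournament estimator of Le Cam [3] and Birgé [22].

Section 2 fixes the notation. Section 3 derives the bound and its local version. Section 4 proves (ii) and (iii).

## 2. Setting, Definitions and Notation

The observation $X=(X_1,\dots,X_n)$ has density $p(x|\theta)$, $\theta\in\Theta\subseteq\mathbb R$, with respect to a $\sigma$-finite measure written $dx$. The loss $\rho:\mathbb R\to[0,\infty)$ is convex, symmetric and not identically zero, with $\rho(0)=0$ and right derivative $\rho'$. Estimators $g$ are real valued, and by Jensen's inequality randomization does not help them. Put
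$$R_n(\Theta)=\inf_g\sup_{\theta\in\Theta}E_\theta\,\rho(g(X)-\theta),\qquad r(\theta)=\lim_{\delta\downarrow0}\liminf_{n\to\infty}\zeta_nR_n(\Theta\cap[\theta-\delta,\theta+\delta]).$$
The second quantity is the local asymptotic minimax risk with respect to $\{\zeta_n\}$. With $\phi$ ranging over $[0,1]$-valued tests,
$$P_e(\alpha,\theta,\theta')=\int\min\{\alpha p(x|\theta),(1-\alpha)p(x|\theta')\}\,dx=\min_\phi\{\alpha E_\theta\phi+(1-\alpha)E_{\theta'}(1-\phi)\}.$$

A finitely supported prior $\mathbf q$ consists of test points $\theta_1<\dots<\theta_m$ and probabilities $q_1,\dots,q_m$. We write $p_i,P_i,E_i$ for the density, probability and expectation at $\theta_i$. The Bayes risk is $B(\mathbf q)=\inf_g\sum_iq_iE_i\rho(g-\theta_i)$.

We use two forms of the minimax theorem (see [23, Section 46]). For a dominated family and a loss with compact sublevel sets, as here,
$$R_n(\Theta)=\sup\{B(\mathbf q):\ \mathbf q\text{ finitely supported}\}.\tag{2}$$
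Also, for any $\theta,\theta'$, some randomized test has both error probabilities at most $\max_\alpha P_e(\alpha,\theta,\theta')$.

The family has an *MLR* if, for some real statistic $\tau$,
$$p(x|\theta')p(x'|\theta)\le p(x|\theta)p(x'|\theta')\quad\text{whenever }\theta<\theta',\ \tau(x)\le\tau(x').\tag{3}$$
Examples are samples of any size from a one-parameter exponential family, in any monotone parametrization, or from the uniform density on $[0,\theta]$.

The loss has *growth exponent* $t\ge1$ if $\rho(\lambda v)\le\lambda^t\rho(v)$ for all $v$ and all $\lambda\ge1$. This covers $|v|^t$, the Huber loss, and sums of such losses.

## 3. An $m$-Point Lower Bound for Convex Symmetric Loss Functions

Given $\mathbf q$, let $\mathcal U$ be the compact convex set of all $u\in[0,1]^m$ such that
$$\alpha u_i+(1-\alpha)(1-u_j)\ge P_e(\alpha,\theta_i,\theta_j)\qquad\text{for all }i<j,\ \alpha\in[0,1].\tag{4}$$
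Put $c_i(z)=q_i\rho'(|z-\theta_i|)$, and define
$$F_z(u)=\sum_{\theta_i<z}c_i(z)u_i+\sum_{\theta_i>z}c_i(z)(1-u_i),\qquad \Lambda(\mathbf q)=\int_{\theta_1}^{\theta_m}\min_{u\in\mathcal U}F_z(u)\,dz .$$
Let $L_m$ be the supremum of $\Lambda(\mathbf q)$ over priors with at most $m$ test points.

**Theorem 1.**
(a) For every family, $B(\mathbf q)\ge\Lambda(\mathbf q)$, and hence $R_n(\Theta)\ge L_m$.
(b) If $m=2$, or if the family has an MLR, then $B(\mathbf q)=\Lambda(\mathbf q)$.

*Proof of Theorem 1.* For weights $w_i\ge0$, let
$$A(z)=\sum_{\theta_i<z}w_i\rho'(z-\theta_i),\qquad D(z)=\sum_{\theta_i>z}w_i\rho'(\theta_i-z).$$
For $a\in[\theta_1,\theta_m]$ we have $\sum_iw_i\rho(a-\theta_i)=\int_{\theta_1}^aA+\int_a^{\theta_m}D$. Since $A$ is non-decreasing and $D$ is non-increasing,
$$\min_a\sum_iw_i\rho(a-\theta_i)=\int_{\theta_1}^{\theta_m}\min\{A(z),D(z)\}\,dz.\tag{5}$$
Taking $w_i=q_ip_i(x)$ and integrating over $x$ gives
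$$B(\mathbf q)=\int_{\theta_1}^{\theta_m}\min_\phi F_z(E_1\phi,\dots,E_m\phi)\,dz.\tag{6}$$
Every vector $(E_i\phi)_i$ satisfies (4), which proves (a).

For (b), any two densities satisfy (3) with $\tau=p_2/(p_1+p_2)$, so it suffices to treat the MLR case. For $s\in[0,1]$, let $\phi_s$ be the randomized test that rejects for large $\tau$ and has mean $s$ under $\frac1m\sum_ip_i$. Each $v_i(s)=E_i\phi_s$ is continuous and non-decreasing, from $0$ to $1$.

Fix $i<j$. By (3), the ratio $p_j/(p_i+p_j)$ is non-decreasing in $\tau$ where it is defined. Hence, for each $s$, there is an $\alpha$ such that $\phi_s=1$ where the ratio exceeds $\alpha$, and $\phi_s=0$ where it is below $\alpha$. For this $\alpha$,
$$\alpha v_i(s)+(1-\alpha)(1-v_j(s))=P_e(\alpha,\theta_i,\theta_j).\tag{7}$$

Let $u\in\mathcal U$ and $[s_i^-,s_i^+]=\{s:v_i(s)=u_i\}$. Then $s_j^-\le s_i^+$ for $i<j$. Otherwise, an $s$ strictly between them would have $v_i(s)>u_i$ and $v_j(s)<u_j$, and (7) would contradict (4).

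Now take $s=\min_{\theta_i<z}s_i^+$. Then $v_i(s)\le u_i$ for $\theta_i<z$, and $v_j(s)\ge u_j$ for $\theta_j>z$. Thus $F_z(v(s))\le F_z(u)$, and (6) gives $B(\mathbf q)\le\Lambda(\mathbf q)$. ∎

We add three comments.

1. Theorems 1 and 3 of [1] are lower bounds on two-point Bayes risks, so by (b), $L_2$ dominates both. Also, $L_3$ dominates the three-point MSE bound of [1, Theorem 4]. Indeed, between adjacent test points at distance $\Delta$, keep only their two terms in $F_z$. By (4) and (5), this gap contributes at least $\Delta^2\int ab/(a+b)\,dx$, where $a=q_ip_i$ and $b=q_{i+1}p_{i+1}$. The bound of [1] follows from $ab/(a+b)\ge\min\{(1-\beta)a,\beta b\}$, $\beta\in[0,1]$.

2. For each $z$, one minimizes a linear function over a convex set, and no $m$-ary error probability is needed. For the MSE with equal weights and equal spacing $h$, Appendix A gives the closed form
$$\Lambda(\mathbf q)\ge\frac{h^2}{m}\sum_{i<j}(j-i)P_e(\tfrac12,\theta_i,\theta_j).\tag{8}$$
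This is a discrete counterpart of the bound of [4], [5].

3. For a vector parameter, the same proof applies to $\langle w,\theta\rangle$ under the loss $s\mapsto\inf\{\rho(v):\langle w,v\rangle=s\}$. Taking for $w$ a subgradient of $\rho$ at $(\theta_2-\theta_1)/2$ recovers the vector form of (1).

Because $\Lambda$ involves only binary tests, it passes to local limits.

**Corollary 1.** Let $\rho(v)=|v|^t$ with $t\ge1$, let $\theta$ be interior to $\Theta$, and let $\xi_n\downarrow0$. Suppose that a family $\{\tilde p(\cdot|s),\,s\in\mathbb R\}$, with error probabilities $\tilde P_e$ and bounds $\tilde L_m$, satisfies
$$\liminf_{n\to\infty}P_e(\alpha,\theta+s\xi_n,\theta+s'\xi_n)\ge\tilde P_e(\alpha,s,s')\qquad\text{for all }\alpha\text{ and }s<s'.$$
Then $r(\theta)\ge\tilde L_m$ with respect to $\zeta_n=\xi_n^{-t}$.

*Proof of Corollary 1.* Apply Theorem 1(a) at the points $\theta+s_i\xi_n$ and rescale $z$, which extracts the factor $\xi_n^t$. For each rescaled $z$, every limit point of the minimizers $u$ satisfies (4) for $\tilde P_e$. Now use Fatou's lemma and take the supremum over the prior. ∎

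### 3.1 Examples for Corollary 1

All three examples concern the MSE. We write $Q$ for the standard Gaussian tail function.

**Example 1.** Let the $X_i$ be i.i.d. uniform on $[0,\theta]$, and let $\xi_n=\theta/n$. The limiting error probability is $\min\{\alpha,(1-\alpha)e^{s-s'}\}$. Up to reflection, it belongs to the MLR family $Y=s+W$, with $W$ standard exponential.

For this family, put $K_j=\sum_{i\le j}q_ie^{s_i}$ and $\mu_j=\sum_{i\le j}q_ie^{s_i}s_i/K_j$. The posterior mean on $[s_j,s_{j+1})$ is $\mu_j$, and summation by parts gives
$$\tilde\Lambda(\mathbf q)=\sum_{j=2}^mq_j\frac{K_{j-1}}{K_j}(s_j-\mu_{j-1})^2 .$$
Four points with spacing $\ln7$ and weights $(0.5,0.3,0.15,0.05)$ give $r(\theta)\ge0.549\,\theta^2$ with respect to $n^2$. The bound (1) gives $0.2414\,\theta^2$, and the best bound in [1] is $0.4624\,\theta^2$. In the limit family, the binary extended Ziv–Zakai bound [6] is at most $\frac12\int_0^\infty he^{-h}dh=\frac12$ for every prior, even with valley filling.

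**Example 2.** For an i.i.d. family that is differentiable in quadratic mean, with Fisher information $I(\theta)>0$, take $\xi_n=(nI(\theta))^{-1/2}$. By local asymptotic normality, Corollary 1 applies with the family $N(s,1)$. With $m=3$ and $h=2.2$, (8) gives the constant $\frac23h^2[Q(h/2)+Q(h)]>0.482$. The two- and three-point constants of [1] are $0.3314$ and $0.4549$.

**Example 3.** Suppose that the limiting equal-prior error probability at rescaled distance $v$ is a continuous function $P(v)$. Letting $h\to0$ and $mh\to\infty$ in (8) yields the constant $\int_0^\infty vP(v)\,dv$ of [5]. For the uniform density on $[\theta,\theta+1]$, $P(v)=e^{-v}/2$, and we get the exact constant $1/2$, against $0.1353$ in [1]. For the rectangular pulse of [1, Example 5], $P(v)=Q(\sqrt v)$, and we get $3/4$, against $0.2588$.

## 4. Tightness as a Function of the Number of Test Points

### 4.1 A Guarantee for All MLR Families

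**Theorem 2.** Let $\Theta$ be an interval, let the family have an MLR, and let $\rho$ have growth exponent $t$. There is a constant $C_t$, depending only on $t$, such that for all $m\ge2$,
$$L_m\le R_n(\Theta)\le\Big(1+\frac{C_t}{\sqrt m}\Big)L_m,\qquad\text{and}\qquad R_n(\Theta)\le C_tL_{\rm M}.$$
For the MSE, there is an absolute constant $C$ such that for all $m\ge2$,
$$L_m\le R_n(\Theta)\le\Big(1+\frac Cm\Big)L_m .$$

The proof starts from a nearly least favorable prior. We give the estimator side information that leaves only $m$ candidate values of $\theta$, yet hardly changes the Bayes estimate. It consists of a lattice and a window, both placed in a coordinate in which every posterior is unimodal with exponential tails. The window is handled by the following lemma, proved in Appendix B.

**Lemma 1.** Let $\mathcal F$ be a $\sigma$-field, let $u_0$ be $\mathcal F$-measurable, and let $\gamma$ and $U-u_0$ be real random variables in $L^4$. Let $V$ be independent of $(\gamma,U,\mathcal F)$, with density $\frac2\ell\cos^2(\pi v/\ell)$ on $|v|<\ell/2$. Then
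$$\|E[\gamma|\mathcal F,U+V]\|_2^2\le\|E[\gamma|\mathcal F]\|_2^2+\frac{16\pi^2}{\ell^2}\|\gamma\|_4^2\,\|U-u_0\|_4^2 .$$

*Proof of Theorem 2.* Below, $C$ denotes constants that depend only on $t$. Let $\mathbf q^0$ be a finitely supported prior with $b=B(\mathbf q^0)>0$, and let $H\subseteq\Theta$ be the convex hull of its support. Steps 1–6 show that
$$\sup\{B(\mathbf q'):\ \mathbf q'\text{ has at most }m\text{ points, all in }H\}\ge(1-\epsilon_m)\,b,\tag{9}$$
where $\epsilon_m=C/\sqrt m$ in general and $\epsilon_m=C/m$ for the MSE.

We may assume that $\rho$ is strictly convex and continuously differentiable. Indeed, for $0<\delta\le1$, the loss $\big(\delta^{-1}\int_1^{1+\delta}\rho(wv)\,dw\big)^{1+\delta}$ has these properties and growth exponent $2t$. As $\delta\to0$ it converges to $\rho$ uniformly on bounded sets, so both sides of (9) converge.

*Step 1: the prior.* Since $\Theta$ is an interval, we can enlarge the support of $\mathbf q^0$ to a grid $\theta_1<\dots<\theta_N$ in $H$ with $\rho(\theta_{i+1}-\theta_i)\le b$. Fix $0<\eta\le1/(2N)$, and let $\mathbf q$ maximize $B$ among priors on the grid with all $q_i\ge\eta$. Comparison with $(1-N\eta)\mathbf q^0+\eta\mathbf 1$ gives
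$$B(\mathbf q)\ge(1-N\eta)b.\tag{10}$$

Put $p=\sum_iq_ip_i$ and discard the set where $p=0$. Unsubscripted $P$ and $E$ refer to the joint law with $\theta\sim\mathbf q$. The Bayes estimate $T(x)\in H$ is the unique zero of $a\mapsto\sum_iq_ip_i(x)\rho'(a-\theta_i)$. By (3), the posterior is stochastically non-decreasing in $\tau(x)$. Hence $T$ is non-decreasing in $\tau$.

Let $\mathbf q'$ be another feasible prior, and let $T_s$ be the Bayes estimator for $(1-s)\mathbf q+s\mathbf q'$. Maximality of $\mathbf q$ gives
$$B(\mathbf q)\ge(1-s)B(\mathbf q)+s\sum_jq_j'E_j\rho(T_s-\theta_j).$$
As $s\downarrow0$, $T_s\to T$ pointwise, so $\sum_jq_j'E_j\rho(T-\theta_j)\le B(\mathbf q)$ by bounded convergence. For any given $i$ we may choose $q_i'\ge1/2$. Thus $E_i\rho(T-\theta_i)\le2B(\mathbf q)$.

Rescale the parameter and the loss so that $\rho(1)=2B(\mathbf q)=1$. By (10), the grid now has mesh at most $1$. By Jensen's inequality, $E_i|T-\theta_i|\le1$. Convexity and the growth condition give
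$$|v|-1\le\rho(v)\le(1+|v|)^t,\qquad|\rho'(v)|\le t(1+|v|)^{t-1}.\tag{11}$$

*Step 2: the error has exponential tails.* By Markov's inequality,
$$P_j(|T-z|<4)\ge\tfrac12\qquad\text{whenever }|z-\theta_j|\le1.\tag{12}$$
Fix $i$ and $v\ge0$. Put $z=\theta_i+v+4$, $A_1=\{z-4<T\le z+4\}$ and $A_2=\{T>z+4\}$. If $z>\theta_N$, then $A_2$ is empty. Otherwise choose $\theta_j\in[z,z+1]$. Since $T$ is monotone in $\tau$, integrating (3) over $A_1\times A_2$ gives
$$P_j(A_1)P_i(A_2)\le P_i(A_1)P_j(A_2).$$
By (12), $P_j(A_1)\ge\frac12\ge P_j(A_2)$, so $P_i(A_2)\le P_i(A_1)$. In either case,
$$P_i(T>\theta_i+v+8)\le\tfrac12P_i(T>\theta_i+v).$$
The left tail is symmetric, and so
$$P_i(|T-\theta_i|>8k)\le2^{-k},\qquad k=0,1,2,\dots\tag{13}$$

*Step 3: a change of coordinate.* Define
$$a_i=\sup_x\frac{p_i(x)}{p(x)}\in[1,1/q_i],\qquad f_i(x)=\frac{p_i(x)}{a_ip(x)}\in[0,1],\qquad\nu_i=q_ia_i .$$
The posterior probability of $\theta_i$ is $\nu_if_i(x)$, so $\sum_i\nu_if_i(x)=1$.

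Fix $x$ and $j$, and choose $x_k$ with $f_j(x_k)\to1$. Suppose that $\tau(x_k)\ge\tau(x)$ infinitely often. For those $k$ and all $l\ge j$, (3) gives $f_l(x)f_j(x_k)\le f_j(x)f_l(x_k)$. Letting $k\to\infty$, first directly and then after summing against $\nu_l$, we get
$$f_l(x)\le f_j(x)\ \ \text{for all }l\ge j,\qquad\sum_{l\ge j}\nu_lf_l(x)\le f_j(x).\tag{14}$$
Otherwise $\tau(x_k)\le\tau(x)$ infinitely often, and (14) holds with $l\le j$ in both places.

Divide $[0,\sum_i\nu_i)$ into consecutive intervals of lengths $\nu_1,\dots,\nu_N$. Given $\theta=\theta_i$, draw $U$ uniformly from the $i$th interval, independently of $X$. Then $\theta=\vartheta(U)$ for a non-decreasing step function $\vartheta$. The posterior density $f_x(u)$ of $U$ equals $f_i(x)$ on the $i$th interval.

Let $G_x$ be the posterior distribution function of $U$. In both cases of (14),
$$f_j(x)\ge\min\{f_i(x),f_l(x)\}\ \ (i\le j\le l),\qquad f_x(u)\ge\min\{G_x(u),1-G_x(u)\}.\tag{15}$$
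Let $u_0(x)$ be the median of $G_x$. Integrating the second inequality outward from $u_0$ gives
$$f_x(u_0)\ge\tfrac12,\qquad P(|U-u_0|>v\mid X)\le e^{-v}.\tag{16}$$

*Step 4: the level sets stay near $T$.* For $0<y<1$, let
$$d_y(x)=\max\{|T(x)-\theta_j|:\ f_j(x)>y\},$$
with $d_y=0$ if there is no such $j$. We claim that
$$E\int_0^1(1+d_y)^{2t}dy\le C.\tag{17}$$

Let $\theta^*=\vartheta(u_0)$, which is a posterior median of $\theta$. Put $\bar f(z)=f_l(x)$ for $z\in[\theta_l,\theta_{l+1})$. If $f_j(x)>y$, then (15) and (16) give $\bar f\ge y/2$ between $\theta^*$ and $\theta_j$. Integrate the derivative of $z\mapsto(1+|z-T|)^{2t}$ from $\theta^*$ to the $\theta_j$ that attains $d_y$, and then integrate over $y$. This gives
$$\int_0^1(1+d_y)^{2t}dy\le(1+|\theta^*-T|)^{2t}+4t\int_H\bar f(z)(1+|z-T|)^{2t-1}dz .$$

With posterior probability at least $1/2$, $|\theta-T|\ge|\theta^*-T|$. So the first term has expectation at most $2E(1+|\theta-T|)^{2t}$, which is bounded by (13).

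For the second term, let $z\in[\theta_l,\theta_{l+1})$. By (13),
$$E\big[f_l(X)(1+|z-T|)^{2t-1}\big]=a_l^{-1}E_l(1+|z-T|)^{2t-1}\le C/a_l .$$
By (12) and $p_l\le a_lp$, we have $1/a_l\le2P(|T-z|<4)$. The last expression integrates over $z\in\mathbb R$ to $16$. This proves (17).

*Step 5: revealing a lattice.* Let $\gamma=\rho'(T-\theta)$, so that $E[\gamma|X]=0$. For fixed $x$, $\gamma$ is a monotone function $\gamma_x(u)$ of $U$. Let $0<h\le1/2$ and $S_1=U\bmod h$, and define
$$Z(s)=h\sum_{k\in\mathbb Z}f_x(s+kh),\qquad\Gamma(s)=h\sum_{k\in\mathbb Z}(\gamma_xf_x)(s+kh).$$
Given $X=x$, the variable $S_1$ has density $Z/h$ on $[0,h)$, and $E[\gamma|X=x,S_1=s]=\Gamma(s)/Z(s)$.

The length of an interval differs by at most $h$ from $h$ times the number of lattice points in it. Hence, if $\varphi\ge0$ and the sets $\{\varphi>c\}$, $c>0$, are bounded intervals, integration over $c$ gives
$$\Big|h\sum_k\varphi(s+kh)-\int\varphi\Big|\le h\sup\varphi.\tag{18}$$

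By (15), the sets $I_y=\{f_x>y\}$ are intervals, so $Z\ge1-h\ge1/2$. Next write $f_x=\int_0^11_{I_y}dy$, and apply (18) to the positive and negative parts of $\gamma_x1_{I_y}$. Since $\int\gamma_xf_x=0$, (11) gives
$$|\Gamma(s)|\le2ht\int_0^1(1+d_y)^{t-1}dy .$$
By Jensen's inequality and (17),
$$\|E[\gamma|X,S_1]\|_2^2=E\Big[\frac1h\int_0^h\frac{\Gamma(s)^2}{Z(s)}ds\Big]\le Ch^2.\tag{19}$$

*Step 6: revealing a window.* Take $h=1/(2\sqrt m)$, $\ell=mh$ and $S=(S_1,U+V)$, with $V$ as in Lemma 1. By (11), (13) and (16), both $\|\gamma\|_4$ and $\|U-u_0\|_4$ are at most $C$. Lemma 1 and (19) therefore give
$$\|E[\gamma|X,S]\|_2^2\le Ch^2+\frac{C}{m^2h^2}\le\frac Cm.\tag{20}$$

Given $S$, the variable $U$ lies on a known lattice of spacing $h$, inside a known open interval of length $mh$. So the conditional law $\mathbf q_S$ of $\theta$ has at most $m$ points. Moreover, $S$ and $X$ are independent given $\theta$. The Bayes estimator $T_S$ based on $(X,S)$ thus has risk $E\,B(\mathbf q_S)$.

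For the MSE, $T-T_S=\frac12E[\gamma|X,S]$, and orthogonality gives
$$B(\mathbf q)-E\,B(\mathbf q_S)=\|T-T_S\|_2^2\le C/m .$$
For a general loss, convexity gives
$$B(\mathbf q)-E\,B(\mathbf q_S)\le E[\gamma\,(T-T_S)]\le\|E[\gamma|X,S]\|_2\,\|T-T_S\|_2 .$$
By convexity, symmetry and the optimality of $T_S$,
$$\rho\Big(\frac{T-T_S}2\Big)\le E[\rho(T-\theta)\mid X,S].$$
With (11) and (13), this gives $\|T-T_S\|_2\le C$. The decrease in risk is then at most $C/\sqrt m$.

Since $B(\mathbf q)=1/2$, in both cases $E\,B(\mathbf q_S)\ge(1-\epsilon_m)B(\mathbf q)$. Undo the scaling, use (10), and let $\eta\to0$. This proves (9).

*Step 7: small $m$.* Choose $m_0$, depending only on $t$, with $\epsilon_{m_0}\le1/2$. By (2), (9) and Theorem 1(b),
$$R_n(\Theta)\le(1+2\epsilon_m)L_m\qquad(m\ge m_0).$$
It remains to show that $L_{m_0}\le CL_{\rm M}$. This gives $R_n(\Theta)\le CL_{\rm M}\le CL_m$, which covers $2\le m<m_0$ after the constants are enlarged.

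Given $m_0$ points, run for each pair a test whose two error probabilities are at most $\max_\alpha P_e$. Let $D_i$ be the largest distance from $\theta_i$ to a point that beats it, or $0$ if none does. Output a point $\theta_k$ that minimizes $D_k$. For $i\ne k$, one of $\theta_i,\theta_k$ beats the other, so $|\theta_k-\theta_i|\le\max\{D_i,D_k\}=D_i$. Therefore
$$E_i\rho(\theta_k-\theta_i)\le\sum_{j\ne i}\rho(\theta_j-\theta_i)\max_\alpha P_e(\alpha,\theta_i,\theta_j)\le2^{t-1}m_0L_{\rm M}.$$
Hence $L_{m_0}\le2^{t-1}m_0L_{\rm M}$. ∎

Two comments delimit the theorem.

1. The constants from this proof are large and have not been optimized. For small $m$, one should evaluate $\Lambda$ directly, as in Section 3.1. We do not know whether the order $1/\sqrt m$ is optimal for general losses.

2. Some structural assumption is necessary. Divide $\Theta=[0,1)$ into $N$ equal bins. Let the observation be the unordered pair formed by the bin of $\theta$ and an independent, uniformly drawn bin. Every $m$-point prior has Bayes MSE at most $m/N+N^{-2}$, whereas the uniform prior has Bayes MSE at least $1/24$.

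### 4.2 Optimality of the Rate

In an MLR family, $L_m$ equals the largest minimax risk of an $m$-point subfamily, by (2) and Theorem 1(b). An upper bound on $L_m$ therefore limits every method that uses $m$ test points, including methods based on $m$-ary tests.

**Theorem 3.** Let $Y=\theta+W$, $\theta\in\mathbb R$, with the MSE loss. In both cases below the minimax risk is $1$ [24]. There are absolute constants $c,C>0$ such that for all $m\ge2$:

(a) if $W$ is standard exponential, then $\dfrac1{5m}\le1-L_m\le\dfrac Cm$;

(b) if $W$ is standard Gaussian, then $\dfrac{c\ln m}{m^2}\le1-L_m\le\dfrac{C\ln m}{m^2}$.

*Proof of Theorem 3.* Part (b) is proved in Appendix C. The upper bound in (a) follows from Theorem 2.

For the lower bound in (a), take any $m$-point prior. As in Example 1, the posterior mean $\mu(Y)$ takes at most $m$ values. The estimator $Y-1$ has constant risk $1$, so orthogonality gives
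$$\kappa:=1-B(\mathbf q)=E(Y-1-\mu(Y))^2 .$$
Let $p(y)=\sum_{\theta_i\le y}q_ie^{\theta_i-y}$ be the density of $Y$, and let $\beta(y)=\sum_{\theta_i\le y}q_i(y-\theta_i)e^{\theta_i-y}$. The function $\beta$ is absolutely continuous and vanishes at $\pm\infty$, and
$$\beta'(y)=p(y)-\beta(y)=-p(y)\,(y-1-\mu(y)).$$
Thus $2\sup\beta\le\int|\beta'|\le\sqrt\kappa$. Also $\beta(y+1)\ge p(y)/e$, so $M:=\sup p\le e\sqrt\kappa/2$.

Since $\mu$ takes at most $m$ values, $P(|Y-1-\mu(Y)|\le v)\le2mMv$. Consequently,
$$\kappa\ge\int_0^{1/(2mM)}2v(1-2mMv)\,dv=\frac1{12m^2M^2}\ge\frac1{3e^2m^2\kappa}.$$
So $\kappa\ge1/(\sqrt3\,em)>1/(5m)$. ∎

**Examples 1 and 2, revisited.** With $m$ test points, Corollary 1 now gives
$$r(\theta)\ge\Big(1-\frac Cm\Big)\theta^2\qquad\text{and}\qquad r(\theta)\ge\Big(1-\frac{C\ln m}{m^2}\Big)\frac1{I(\theta)},$$
with respect to $n^2$ and $n$, respectively. Both bounds converge to the classical constants, at the best rates possible in the limit families. The second does not require the original family to have an MLR.

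## Appendix A – Proof of Eq. (8)

Fix $z$. Lay intervals of lengths $c_i(z)$, $\theta_i<z$, side by side on $[0,\infty)$, starting with the test point nearest to $z$. Separately, do the same for the points $\theta_j>z$. For $\theta_i<z<\theta_j$, let $w_{ij}(z)$ be the length of the overlap of the $i$th and $j$th intervals, and otherwise let $w_{ij}(z)=0$. By (4),
$$F_z(u)\ge\sum_{i<j}w_{ij}(z)(u_i+1-u_j)\ge2\sum_{i<j}w_{ij}(z)P_e(\tfrac12,\theta_i,\theta_j).$$
For $k<l$, the sum $\sum_{k\le i<j\le l}w_{ij}(z)$ is the integrand of (5) for the points $\theta_k,\dots,\theta_l$ with weights $1/m$. Hence
$$\sum_{k\le i<j\le l}\int w_{ij}=\min_a\frac1m\sum_{i=k}^l(a-\theta_i)^2=\frac{h^2}{2m}\sum_{k\le i<j\le l}(j-i).$$
Induction on $l-k$ gives $\int w_{ij}=h^2(j-i)/(2m)$, and (8) follows. ∎

## Appendix B – Proof of Lemma 1

Let $\psi$ be the square root of the density of $V$, so that $\int(\psi')^2=\pi^2/\ell^2$. Work conditionally on $\mathcal F$, and let $(\tilde\gamma,\tilde U)$ be an independent copy of $(\gamma,U)$. Write $\psi_s=\psi(s-U)$ and $\tilde\psi_s=\psi(s-\tilde U)$.

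The density of $U+V$ is $z(s)=E\psi_s^2$, and
$$E[\gamma|U+V=s]-E\gamma=\frac{E[(\gamma-\tilde\gamma)(\psi_s-\tilde\psi_s)(\psi_s+\tilde\psi_s)]}{2z(s)} .$$
Apply the Cauchy–Schwarz inequality with $E(\psi_s+\tilde\psi_s)^2\le4z(s)$, and integrate against $z$:
$$\operatorname{Var}\big(E[\gamma|U+V]\big)\le E\Big[(\gamma-\tilde\gamma)^2\int(\psi_s-\tilde\psi_s)^2ds\Big]\le\frac{\pi^2}{\ell^2}E\big[(\gamma-\tilde\gamma)^2(U-\tilde U)^2\big].$$
Now average over $\mathcal F$ and apply the Cauchy–Schwarz inequality again, using $\|\gamma-\tilde\gamma\|_4\le2\|\gamma\|_4$ and $\|U-\tilde U\|_4\le2\|U-u_0\|_4$. ∎

## Appendix C – Proof of Theorem 3(b)

*Upper bound.* It suffices to treat $m\ge3$. Take a Gaussian prior wide enough that the posterior is $N(\mu,v)$ with $\frac12\le v<1$. Put $h=(\ln m)^{-1/2}$ and $S_1=\theta\bmod h$. By Poisson summation, the conditional density of $S_1$ given $Y$ is $Z/h$, where
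$$Z(s)=1+2\sum_{l\ge1}m^{-2\pi^2vl^2}\cos\frac{2\pi l(s-\mu)}h .$$
Hence $Z\ge1/2$, and
$$|E[\theta-\mu\mid Y,S_1=s]|=v|Z'(s)|/Z(s)\le C/m .$$
Apply Lemma 1 with $U=\theta$, $u_0=\mu$, $\gamma=\theta-\mu$ and $\ell=mh$. As in Step 6, the side information leaves at most $m$ points, and so
$$L_m\ge v-\frac C{m^2}-\frac{48\pi^2\ln m}{m^2}.$$
Let $v\to1$.

*Lower bound.* Take an $m$-point prior, and let $p$ be the density of $Y$. Brown's identity [25] states that $1-B(\mathbf q)=J:=\int(p')^2/p$. We have $2\sup p\le\int|p'|\le\sqrt J$.

Call the intervals $[l,l+1)$, $l\in\mathbb Z$, cells. The standard Gaussian density exceeds $1/5$ on $[-1,1]$. So for every cell $I$ and every $y\in I$,
$$\mathbf q(I)\le5p(y)\le3\sqrt J.\tag{C.1}$$
In particular $J\ge1/(9m^2)$, which handles bounded $m$. We may therefore assume that $m$ is large, and also that $J\le1/m$.

We use a band-limited minorant in the style of Beurling and Selberg. Take a nonzero real function $\chi_0$ with a smooth, compactly supported Fourier transform. For $K$ large, $(1-4u^2)\chi_0(Ku)^2$ has a positive integral. Let $\chi$ be this function normalized to have integral $1$. Then $\chi(u)\le0$ for $|u|\ge1/2$, and $\hat\chi$ is smooth with compact support.

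For an integer $k\ge1$, define $w_k$ by $\hat w_k(\omega)=k^{-1}\hat\chi(\omega/k)e^{\omega^2/2}$. Then $\int w_k=1/k$, and the convolution of $w_k$ with the standard Gaussian density is $\chi(k\,\cdot)$. The function $\hat w_k$ and its first three derivatives have $L^1$ norms at most $e^{Ck^2}$. Hence $|w_k(y)|\le e^{Ck^2}(1+|y|)^{-3}$.

Call a cell sparse if it contains fewer than $k$ test points. A sparse cell $I$ contains an open interval of length $1/k$ that is free of test points. Let $y_I$ be its midpoint. Then
$$\int w_k(y-y_I)p(y)\,dy=\sum_iq_i\,\chi(k(\theta_i-y_I))\le0 .$$
It follows that
$$\frac{p(y_I)}k\le\int|w_k(y-y_I)|\,|p(y)-p(y_I)|\,dy\le e^{Ck^2}\int\frac{|p'(y)|}{(1+|y-y_I|)^2}\,dy .$$
Sum over the sparse cells and use (C.1). Their total prior mass is at most $e^{C_1k^2}\sqrt J$, for an absolute constant $C_1$.

Choose $k=\lfloor\sqrt{(\ln m)/(4C_1)}\rfloor$. Then the sparse cells have mass at most $m^{-1/4}\le1/2$. There are at most $m/k$ other cells, so (C.1) gives $\frac12\le3(m/k)\sqrt J$. Thus $J\ge k^2/(36m^2)\ge c(\ln m)/m^2$. ∎
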